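# COERCIVITY CONDITIONS FOR STRONG VECTOR EQUILIBRIUM PROBLEMS AND LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can serve in a coercivity condition for strong vector equilibrium problems. The problems considered are quasimonotone and upper sign continuous, satisfy a semistrict quasiconvexity condition, and have closed convex level sets. Their feasible sets are convex but need not be closed. In a topological vector space that is complete or metrizable, coercivity relative to a set $D$ yields a solution of every such problem if and only if the closed convex hull of $D$ is convexly compact. We also prove that convexly compact sets are bounded in every topological vector space. It follows that the coercivity theorem of Bianchi and Pini holds for these problems in a locally bounded space if and only if the space is a reflexive Banach space. Among metrizable spaces, the versions with compact sets and with bounded sets characterize Fréchet spaces and reflexive Fréchet spaces, respectively. For quasi-Banach lattices and quasi-Banach spaces with separating dual, closed feasible sets suffice for the first characterization.

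2020 *Mathematics Subject Classification*: 49J40, 46A16, 46A25, 46A55.

*Key words and phrases*: Strong vector equilibrium problems, Coercivity conditions, Convex compactness, Local convexity, Reflexivity.

## 1. Introduction

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces and $C\neq\{0\}$ is a closed convex pointed cone in $Y$. Given a nonempty convex set $K\subseteq X$ and $f:K\times K\to Y$, the *strong vector equilibrium problem* (SVEP) asks for $\bar x\in K$ with

$$f(\bar x,y)\in C,\quad \forall y\in K. \tag{1}$$

Its solution set is denoted by $S_K$. The scalar equilibrium problem is the case $Y=\mathbb R$, $C=[0,\infty[$.

When $K$ is not compact, existence is usually derived from a coercivity condition. For a nonempty set $D\subseteq X$, we call $f$ *$D$-coercive* if

$$\forall x\in K\setminus D\ \ \exists y\in K\cap D:\quad f(x,y)\notin C. \tag{2}$$

With $D$ compact, this condition goes back to Karamardian [11]. Bianchi and Pini [3] showed that, for a ball $D$ in a reflexive Banach space, it gives solutions of quasimonotone scalar problems. Later refinements in normed spaces can be found in [5-7]. In a general topological vector space, Fan's theorem [8] applies when the points $y$ can be taken from a compact *convex* set. Žitković [17] replaced compactness by convex compactness in the KKM theorem with convex values.

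Ansari, Farajzadeh and Schaible [1] set out to carry the theory of [3] over to SVEP in locally bounded spaces, such as $L^p$ with $0<p<1$. Their Condition C is (2) with $D$ the closure of a bounded open neighborhood of $0$. Their existence theorems also impose compactness assumptions on the restrictions of $f$ to the sets $\operatorname{co}(K\cap W)$, where $W$ is a bounded neighborhood. No such assumption is needed in [3]. This leaves two questions. For which sets $D$ does (2) by itself give a solution? In which spaces does Condition C do so?

We answer both questions for the class of bifunctions used in [1], with level sets closed in $X$ (Definition 1). If $X$ is complete or metrizable, the sets in question are exactly those whose closed convex hull is convexly compact (Theorem 2). Among all locally bounded spaces, Condition C is sufficient only in reflexive Banach spaces (Theorem 3). Among metrizable spaces, Karamardian's condition is sufficient only in Fréchet spaces (Theorem 4). The second condition of [1], formed with the balls of a continuous quasi-norm, is sufficient exactly when the quasi-norm is a norm and the space is a reflexive Banach space (Theorem 5). Section 5 treats closed feasible sets.

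The sufficiency half of Theorem 2 combines the method of [1-3] with that of [17]. Our main contribution is the converse. In a Banach space, the need for reflexivity follows readily from Šmulian's theorem on nested convex sets [15]. Here local convexity is part of the conclusion, as it is in Kalton's theorem on the Hahn-Banach extension property [9], and the space may have no nonzero continuous linear functional. We construct problems without solutions by Moreau regularization [13] along a compact image of Hilbert space.

## 2. Preliminaries and Basic Results

For $f:K\times K\to Y$ and $x\in K$, put

$$L(x)=\{y\in K: f(x,y)\in -C\}.$$

**Definition 1.** The bifunction $f$ is *admissible* if the following conditions hold for all $x,y,z\in K$:

- (A1) $f(x,x)=0$;
- (A2) $y\in L(x)$ or $x\in L(y)$ ($C$-quasimonotonicity);
- (A3) $L(x)$ is convex and closed in $X$;
- (A4) if $f(u,y)\in C$ for all $u\in\,]x,y[$, then $f(x,y)\in C$ (upper sign continuity);
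- (A5) if $f(x,y)\notin C$ and $f(x,z)\in -C$, then $f(x,u)\notin C$ for all $u\in\,]y,z[$.

For closed $K$, these are the hypotheses of Lemmas 1 and 3 of [1]. As in [1], $K$ need not be closed. Closedness of $L(x)$ relative to $K$ would then be too weak for an existence theorem, as $f(x,y)=y-x$ on $]0,1[$ shows.

The counterexamples will belong to a much smaller class.

**Definition 2.** A bifunction $g:K\times K\to\mathbb R$ is *regular* if

- (i) $g(x,x)=0$ and $g(x,y)+g(y,x)\le 0$ for all $x,y\in K$;
- (ii) each function $g(x,\cdot)$, extended by $+\infty$ outside $K$, is convex and lower semicontinuous on $X$;
- (iii) $g$ is continuous on $P\times P$ for every polytope $P\subseteq K$.

Fix $c\in C\setminus\{0\}$. Since $C$ is pointed, $tc\in C$ holds if and only if $t\ge0$. Hence, for regular $g$, the bifunction $gc$ is admissible and has the same solutions and coercivity properties as $g$. Admissibility and regularity are preserved when $K$ is intersected with a closed convex set that meets it.

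The next lemma restates Lemmas 1 and 3 of [1], whose idea comes from Aussel and Hadjisavvas [2]. We include the short proof.

**Lemma 1.** *Let $f$ be admissible.*

- (a) *If $z\in K$ has a neighborhood $U$ such that $z\in L(v)$ for all $v\in K\cap U$, then $z\in S_K$.*
- (b) *If $S_K=\emptyset$, then $\operatorname{co}F\cap\bigcap_{y\in F}L(y)\ne\emptyset$ for every nonempty finite set $F\subseteq K$.*

*Proof.* (a) Suppose that $f(z,y)\notin C$, and take $w\in\,]z,y[$ with $[z,w]\subseteq U$. By (A1) and (A5), $f(z,w)\notin C$. By (A4), $f(u,w)\notin C$ for some $u\in\,]z,w[$. Since $f(u,z)\in-C$, (A5) gives $f(u,u)\notin C$, a contradiction.

(b) Suppose that some $z\in\operatorname{co}\{x_1,\dots,x_n\}$, with $x_i\in K$, lies in the open set $U=X\setminus\bigcup_iL(x_i)$. For $v\in K\cap U$, (A2) gives $x_i\in L(v)$ for all $i$, so $z\in L(v)$. Then $z\in S_K$ by (a). Thus, if $S_K=\emptyset$, the map $L$ is a KKM map with closed values, and the KKM theorem gives the assertion. ∎

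An *F-seminorm* is a subadditive function $p\ge 0$ such that $p(tx)\le p(x)$ for $|t|\le1$ and $p(tx)\to0$ as $t\to0$. The continuous F-seminorms on $X$ form a directed set and generate its topology. We write $X_p$ for the completion of $X/p^{-1}(0)$. The canonical maps are $\pi_p:X\to X_p$ and, for $p\le q$, $\pi_{pq}:X_q\to X_p$. If $X$ is complete, it is the projective limit of the spaces $X_p$.

If $X$ is metrizable, $\|\cdot\|$ denotes an F-norm defining its topology and $\widehat X$ denotes its completion. An *F-space* is a complete metrizable topological vector space, and a *Fréchet space* is a locally convex F-space. For a sequence in a metrizable space, put

$$\Lambda(x_n)=\bigcap_{n}\overline{\operatorname{co}}\{x_k:k\ge n\}.$$

Corresponding convex combinations of $(x_k)_{k\ge m}$ and $(z_k)_{k\ge m}$ are at distance at most $\sum_{k\ge m}\|x_k-z_k\|$. Therefore

$$\sum_n\|x_n-z_n\|<\infty\quad\Longrightarrow\quad\Lambda(x_n)=\Lambda(z_n). \tag{3}$$

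**Definition 3** ([17]). A convex set $A$ is *convexly compact* if every family of relatively closed convex subsets of $A$ with the finite intersection property has nonempty intersection.

**Lemma 2.** *Let $A\subseteq X$ be convexly compact.*

- (a) *Closed convex subsets and continuous affine images of $A$ are convexly compact, and $A$ contains no half-line.*
- (b) *If $A$ is closed and $P$ is a polytope, then $A+P$ is closed and convexly compact.*
- (c) *If $X$ is metrizable, then $\Lambda(x_n)\neq\emptyset$ for every sequence in $A$, and $A$ is closed in $\widehat X$.*

*Moreover, a closed convex subset of a locally convex space is convexly compact if and only if it is weakly compact.*

*Proof.* Part (a) is immediate from the definition.

For (b), recall that the sum of a closed set and a compact set is closed. Let $(G_\alpha)$ be a decreasing net of nonempty closed convex subsets of $A+P$. The sets $A\cap(G_\alpha-P)$ have a common point $a$. The nonempty compact sets $(a+P)\cap G_\alpha$ then have a common point too.

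For (c), the set $\Lambda(x_n)$, formed in $X$ or in $\widehat X$, meets $A$ by definition. If $x\in\widehat X$ lies in the closure of $A$, take $x_n\in A$ with $\sum\|x_n-x\|<\infty$. By (3), $\Lambda(x_n)=\{x\}$ in $\widehat X$, so $x\in A$.

In a locally convex space, closed convex sets are weakly closed, and the closed half-spaces form a subbase for the weakly closed sets. The last assertion follows from Alexander's subbase lemma. ∎

The following theorem was proved for subsets of $L^0_+$ in [17], and an analogue for random locally convex modules is in [16]. The proof below uses neither an order nor duality.

**Theorem 1.** *Every convexly compact subset of a Hausdorff topological vector space is bounded.*

*Proof.* A set is bounded if its image in every $X_p$ is bounded. By Lemma 2, we may therefore assume that the convexly compact set $A$ is a closed subset of an F-space $X$ and that $0\in A$. Since $A$ contains no half-line, $\bigcap_{\varepsilon>0}\varepsilon A=\{0\}$.

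Let $E$ be the linear span of $A$, and let $\rho$ be the Minkowski functional of $A-A$ on $E$. We claim that

$$\rho(x_n)\to0\ \text{ and }\ x_n\to x\text{ in }X\quad\Longrightarrow\quad x=0. \tag{4}$$

Passing to a subsequence, assume that $\sum\|x_n-x\|<\infty$ and that $x_n=u_n-v_n$ with $u_n,v_n\in\frac1nA$. By (3), $\Lambda(u_n)=x+\Lambda(v_n)$. Both $\Lambda(u_n)$ and $\Lambda(v_n)$ are nonempty subsets of $\bigcap_n\frac1nA=\{0\}$. This proves (4). Applied to constant sequences, (4) shows that $\rho$ is a norm.

Next we show that $(E,\rho)$ is complete. For any sequence $(a_k)$ in $A$, the sets

$$\sum_{k\le n}2^{-k}a_k+2^{-n}A$$

form a decreasing sequence of closed convex subsets of $A$. A common point $s$ satisfies $\rho\big(s-\sum_{k\le n}2^{-k}a_k\big)\le2^{-n}$. Thus $\sum2^{-k}a_k$ converges in $(E,\rho)$. Every series $\sum x_k$ with $\rho(x_k)<2^{-k}$ is a difference of two such series, so $(E,\rho)$ is a Banach space.

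By (4), the inclusion $(E,\rho)\to X$ has closed graph. It is continuous by the closed graph theorem for F-spaces. Since $\rho\le1$ on $A$, the set $A$ is bounded in $X$. ∎

The next two lemmas reduce a failure of convex compactness to a statement about one sequence. The first extends Šmulian's criterion [15].

**Lemma 3.** *Let $X$ be metrizable, and let $A\subseteq X$ be closed and convex but not convexly compact. Then $\Lambda(x_n)=\emptyset$ for some sequence in $A$.*

*Proof.* Let $(F_\alpha)$ be a decreasing net of nonempty closed convex subsets of $A$ with empty intersection. Put

$$\delta_\alpha=\min\{1,\operatorname{dist}(\cdot,F_\alpha)\},\qquad \delta=\sup_\alpha\delta_\alpha.$$

These functions are $1$-Lipschitz, and $\delta>0$ on $X$.

Choose any $\alpha_1$ and $x_1\in F_{\alpha_1}$. Given $\alpha_n$ and $x_1,\dots,x_n$, Dini's theorem provides $\alpha_{n+1}\ge\alpha_n$ such that $\delta\le\delta_{\alpha_{n+1}}+1/n$ on $\operatorname{co}\{x_1,\dots,x_n\}$. Choose $x_{n+1}\in F_{\alpha_{n+1}}$.

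Suppose that $x\in\Lambda(x_n)$. Then $x\in F_{\alpha_n}$ for all $n$. Hence each $z\in\operatorname{co}\{x_k:k\ge1\}$ satisfies $\delta(z)\le\|z-x\|+1/n$ for all large $n$. Letting $n\to\infty$ and then $z\to x$ gives $\delta(x)=0$, a contradiction. ∎

**Lemma 4.** *Let $X$ be complete and let $A\subseteq X$ be closed and convex. If $\overline{\pi_p(A)}$ is convexly compact for every continuous F-seminorm $p$, then $A$ is convexly compact.*

*Proof.* We use the minimality argument for inverse limits from [4, Ch. III, §7]. Let $(F_\alpha)$ be a decreasing net of nonempty closed convex subsets of $A$. The sets $B_p=\bigcap_\alpha\overline{\pi_p(F_\alpha)}$ are nonempty and convexly compact.

Call $(M_p)$ a *system* if each $M_p\subseteq B_p$ is nonempty, closed and convex, and $\pi_{pq}(M_q)\subseteq M_p$ for $p\le q$. The family $(B_p)$ is a system. By convex compactness and Zorn's lemma, there is a minimal system $(M_p)$.

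Fix $r$. The sets $\pi_{rq}(M_q)$, $q\ge r$, decrease with $q$ and are closed by Lemma 2. Let $a_r$ be a common point, and define

$$M_p'=\bigcap_{q\ge p,\,r}\pi_{pq}\big(M_q\cap\pi_{rq}^{-1}(a_r)\big).$$

The sets in this intersection are nonempty, closed and convex, and they decrease with $q$. Hence $(M_p')$ is a system contained in $(M_p)$, with $M_r'=\{a_r\}$. By minimality, $M_r=\{a_r\}$.

As $r$ was arbitrary, $\pi_{pq}(a_q)=a_p$ whenever $p\le q$. By completeness, there is $x\in X$ with $\pi_p(x)=a_p\in B_p$ for all $p$. Since each $F_\alpha$ is closed, $x\in\bigcap_\alpha F_\alpha$. ∎

## 3. Existence Results for SVEP in Topological Vector Spaces

We first construct regular bifunctions with the property

$$\forall x\in K\ \ \exists y\in K\cap D:\quad g(x,y)<0. \tag{5}$$

Such a bifunction is $D'$-coercive for every $D'\supseteq D$, and its equilibrium problem has no solution.

**Proposition 1.** *Let $X$ be metrizable and $D\subseteq X$. Let $M_1\supseteq M_2\supseteq\cdots$ be closed convex sets with empty intersection, and let $z_n\in M_n\cap\operatorname{co}D$. Then there is a regular bifunction satisfying (5) on a convex set*

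$$K\supseteq\bigcap_n(M_n+z_1-z_n).$$

*Proof.* **Step 1: a compact operator.** Choose a sequence $(y_j)$ in $D$ such that each $z_n$ is a finite convex combination $z_n=\sum_j\lambda_{nj}y_j$. Sums with the weights $\lambda_{nj}$ are taken over the indices with $\lambda_{nj}>0$. Choose $\theta_j>0$ with $\|\theta_jy_j\|\le2^{-j}$, and define

$$T:\ell^2\to\widehat X,\qquad Ta=\sum_ja(j)\,\theta_jy_j.$$

Write $|\cdot|$ for the norm of $\ell^2$. If $m$ is an integer and $|a|\le m$, the $j$-th term has F-norm at most $m2^{-j}$. So the series converges uniformly on balls. Hence $T$ is linear and is continuous on each ball for the weak topology of $\ell^2$. In particular, $T$ is continuous and maps closed balls onto compact sets.

With $(e_j)$ the unit vectors, put

$$a_j=e_j/\theta_j,\qquad b_n=\sum_j\lambda_{nj}a_j,\qquad v_n=\sum_j\lambda_{nj}|a_j-b_n|^2.$$

Then $Ta_j=y_j$ and $Tb_n=z_n$.

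**Step 2: a convex function without a minimizer.** Let $\widehat M_n$ be the closure of $M_n$ in $\widehat X$. For $x\in X$, set

$$\psi_n(x)=\inf\{|a|^2:x-Ta\in\widehat M_n\}\in[0,\infty].$$

This function is convex. The infimum is taken over a closed convex subset of $\ell^2$, so it is attained when finite. Thus

$$\{\psi_n\le r^2\}=X\cap\big(\widehat M_n+T\{|a|\le r\}\big).$$

It follows that $\psi_n$ is lower semicontinuous and vanishes exactly on $M_n$. Define

$$w_n=\frac{2^{-n}}{1+\max_{k\le n}|b_k-b_n|^2},\qquad \varphi=\sum_nw_n\psi_n,\qquad K=\{x\in X:\varphi(x)<\infty\}.$$

The function $\varphi$ is convex and lower semicontinuous. It is strictly positive because $\bigcap_nM_n=\emptyset$.

We have $\psi_n(z_k)=0$ for $n\le k$, and $\psi_n(z_k)\le|b_k-b_n|^2$ for $n>k$. Hence

$$\varphi(z_k)\le2^{-k}. \tag{6}$$

If $x\in\bigcap_n(M_n+z_1-z_n)$, then $\psi_n(x)\le|b_1-b_n|^2$ for all $n$, so $x\in K$.

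**Step 3: an averaging inequality.** Let $u\in X$ and $0<t\le1$. If $u-Ta\in\widehat M_m$, then

$$\psi_m\big(u+t(y_j-z_n)\big)\le|a+t(a_j-b_n)|^2.$$

Since $\sum_j\lambda_{nj}(a_j-b_n)=0$, the average of the right side with weights $\lambda_{nj}$ is $|a|^2+t^2v_n$. Take the infimum over $a$, multiply by $w_m$, and sum over $m$. As $\sum w_m\le1$, we obtain

$$\sum_j\lambda_{nj}\,\varphi\big(u+t(y_j-z_n)\big)\le\varphi(u)+t^2v_n. \tag{7}$$

For $x\in K$ and $y\in X$, let

$$q_t(x,y)=\frac{\varphi(x+t(y-x))-\varphi(x)}{t}.$$

Apply (7) with $u=(1-t)x+tz_n$. By convexity and (6),

$$\sum_j\lambda_{nj}\,q_t(x,y_j)\le2^{-n}+tv_n-\varphi(x). \tag{8}$$

The case $t=1$ shows that $y_j\in K$ whenever $\lambda_{nj}>0$.

**Step 4: the bifunction.** For $t\ge0$, put

$$\mu(t)=t+\inf_n\,(2^{-n}+2tv_n).$$

This function is concave, upper semicontinuous and strictly increasing, with $\mu(0)=0$ and $\mu(t)\ge t$. Hence it is a homeomorphism of $[0,\infty[$. For $x,y\in K$, define

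$$\varepsilon(x)=\min\{\tfrac12,\ \mu^{-1}(\varphi(x))\}>0,$$

$$g(x,y)=(1-\varepsilon(x))\,q_{\varepsilon(x)}(x,y)+\varepsilon(x)\,q_1(x,y).$$

We check that $g$ is regular. Clearly $g(x,x)=0$. Convexity gives $g(x,y)\le\varphi(y)-\varphi(x)$, so $g(x,y)+g(y,x)\le0$. As a function of $y\in X$, the formula for $g$ is convex and lower semicontinuous, and the term $q_1$ makes it finite exactly on $K$. A finite lower semicontinuous convex function on a polytope is continuous [14, Theorem 10.2]. So $\varphi$ and $\varepsilon$ are continuous on each polytope $P\subseteq K$, and $g$ is continuous on $P\times P$.

Finally, fix $x\in K$. Since $\mu(\varepsilon(x))\le\varphi(x)$ and $\varepsilon(x)>0$, there is $n$ with $2^{-n}+2\varepsilon(x)v_n<\varphi(x)$. Using (8) with $t=\varepsilon(x)$ and with $t=1$, we get

$$\sum_j\lambda_{nj}\,g(x,y_j)\le2^{-n}+2\varepsilon(x)v_n-\varphi(x)<0.$$

Thus $g(x,y_j)<0$ for some $y_j\in K\cap D$. ∎

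We can now prove the main result.

**Theorem 2.** *Let $X$ be complete or metrizable. For a nonempty set $D\subseteq X$, the following statements are equivalent:*

- (a) *$\overline{\operatorname{co}}\,D$ is convexly compact.*
- (b) *SVEP has a solution for every nonempty convex $K\subseteq X$ and every admissible $D$-coercive $f:K\times K\to Y$.*
- (c) *The scalar equilibrium problem has a solution for every nonempty convex $K\subseteq X$ and every regular $D$-coercive $g:K\times K\to\mathbb R$.*

*If (a) fails, some regular bifunction satisfies (5). The implication (a) $\Rightarrow$ (b) holds in every Hausdorff topological vector space.*

*Proof.* Put $A=\overline{\operatorname{co}}\,D$.

(a) $\Rightarrow$ (b). Suppose that $S_K=\emptyset$. By (2), there is a point $a\in K\cap D$. Given a finite set $F\subseteq K$, let

$$A'=A+\operatorname{co}\big(\{0\}\cup(F-a)\big),\qquad K'=K\cap A'.$$

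By Lemma 2(b), $A'$ is closed and convexly compact. The set $K'$ contains $F$ and $K\cap D$.

By Lemma 1(b), the closed convex sets $L(y)\cap A'$, $y\in K'$, have the finite intersection property. So they have a common point $x$, which lies in $K'$. Lemma 1(a), applied on $K'$, gives $f(x,y)\in C$ for all $y\in K'$. In particular this holds for all $y\in K\cap D$, and (2) forces $x\in D$. Thus

$$A\cap\bigcap_{y\in F}L(y)\neq\emptyset.$$

Since $F$ was arbitrary and $A$ is convexly compact, $\bigcap_{y\in K}L(y)\ne\emptyset$. Lemma 1(a) now gives $S_K\neq\emptyset$, a contradiction.

(b) $\Rightarrow$ (c). Apply (b) to $gc$, where $c\in C\setminus\{0\}$.

(c) $\Rightarrow$ (a). Suppose that (a) fails. We find a regular bifunction satisfying (5).

First let $X$ be metrizable. Lemma 3 gives $x_n\in A$ with $\Lambda(x_n)=\emptyset$. Choose $z_n\in\operatorname{co}D$ with $\|z_n-x_n\|\le2^{-n}$. By (3), the sets $M_n=\overline{\operatorname{co}}\{z_k:k\ge n\}$ have empty intersection, and Proposition 1 applies.

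Now let $X$ be complete. By Lemma 4, there is $p$ such that $\overline{\pi_p(A)}=\overline{\operatorname{co}}\,\pi_p(D)$ is not convexly compact. The metrizable case gives a regular $g'$ on a nonempty convex set $K'\subseteq X_p$ that satisfies (5) for $\pi_p(D)$. In particular, $K'$ meets $\pi_p(D)$, so $K=\pi_p^{-1}(K')$ is nonempty. The bifunction $g(x,y)=g'(\pi_px,\pi_py)$ is regular on $K$ and satisfies (5). ∎

We call $D$ *sufficient* if it has property (b). For $X$ complete or metrizable, this notion does not depend on $Y$ or $C$, and Theorem 1 shows that every sufficient set has a bounded convex hull. For sets of nonnegative functions, nothing more is needed.

**Corollary 1.** *Let $X=L^p[0,1]$ with $0\le p<1$. A nonempty set $D$ of nonnegative functions is sufficient if and only if $\operatorname{co}D$ is bounded.*

*Proof.* It remains to show that a bounded closed convex set $A$ of nonnegative functions is convexly compact. For $p=0$, this is [17, Theorem 3.1].

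Let $p>0$. If $\{x^p:x\in A\}$ were not uniformly integrable, there would be $\delta>0$, functions $x_k\in A$ and disjoint sets $E_k$ with $\int_{E_k}x_k^p\ge\delta$. Then

$$\int\Big(\frac{x_1+\dots+x_n}{n}\Big)^p\ge n^{1-p}\delta,$$

contrary to boundedness. By Vitali's theorem, $A$ is therefore closed in $L^0$, and the topologies of $L^p$ and $L^0$ agree on $A$. The case $p=0$ completes the proof. ∎

## 4. Coercivity in Locally Bounded and Metrizable Spaces

Recall that $X$ is *locally bounded* if $0$ has a bounded neighborhood. Such a space is metrizable. The first condition studied in [1] can be written as follows.

**Condition C.** The bifunction $f$ is $\overline V$-coercive for some bounded open neighborhood $V$ of $0$.

Saying that $X$ is a reflexive Banach space means that its topology is given by a complete reflexive norm.

**Theorem 3.** *Let $X$ be complete or metrizable. Then $X$ contains a sufficient set with nonempty interior if and only if $X$ is a reflexive Banach space. In particular, for a locally bounded space $X$, the following statements are equivalent:*

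- (a) *SVEP has a solution for every admissible bifunction satisfying Condition C.*
- (b) *The scalar problem has a solution for every regular bifunction satisfying Condition C.*
- (c) *$X$ is a reflexive Banach space.*

*Proof.* In a reflexive Banach space, every nonempty bounded set is sufficient by Lemma 2 and Theorem 2.

Conversely, let $D$ be sufficient with nonempty interior. By Theorems 2 and 1, $\overline{\operatorname{co}}\,D$ is convexly compact and bounded. So $X$ has a bounded convex neighborhood of $0$, and it is normable by Kolmogorov's criterion. The set $\overline{\operatorname{co}}\,D$ contains a closed ball, which is weakly compact by Lemma 2. Hence $X$ is a reflexive Banach space.

The last assertion follows by taking $D=\overline V$ and using Theorem 2. ∎

Local convexity is forced even if only compact sets are allowed in (2).

**Theorem 4.** *Let $X$ be metrizable.*

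- (a) *Every nonempty compact subset of $X$ is sufficient if and only if $X$ is a Fréchet space.*
- (b) *Every nonempty bounded subset of $X$ is sufficient if and only if $X$ is a reflexive Fréchet space.*

*Proof.* (a) In a Fréchet space, compact sets have compact closed convex hulls, so Theorem 2 applies. Conversely, assume that all nonempty compact sets are sufficient.

For local convexity we use an argument of Mazur and Orlicz [12]. Suppose that some balanced neighborhood $U$ of $0$ contains no convex neighborhood of $0$. Then there are finite sets $F_n\subseteq\{\|x\|<n^{-2}\}$ with $\operatorname{co}F_n\not\subseteq U$. The set

$$D=\{0\}\cup\bigcup_n nF_n \tag{9}$$

is compact, since $\|nx\|<1/n$ for $x\in F_n$. Its convex hull lies in no set $nU$, so it is unbounded. This contradicts Theorems 2 and 1.

For completeness, let $x\in\widehat X$. Write $x=\sum_{n\ge1}u_n$ with $u_n\in X$ and $\|u_n\|\le4^{-n}$ for $n\ge2$. The set $D=\{0\}\cup\{2^nu_n:n\ge1\}$ is compact, and $\operatorname{co}D$ contains the partial sums of the series. The closed convex hull of $D$ in $X$ is convexly compact, so it is closed in $\widehat X$ by Lemma 2(c). Hence $x\in X$.

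(b) By (a), either statement implies that $X$ is a Fréchet space. Such a space is reflexive if and only if its bounded closed convex sets are weakly compact. Now apply Lemma 2 and Theorem 2. ∎

The second condition in [1] refers to a base of neighborhoods of $0$. We take the closed balls of a *continuous quasi-norm*, that is, of a continuous absolutely homogeneous function $N\ge0$ whose balls form such a base. The condition then reads as follows.

**Condition C1.** There is $r>0$ such that, for every $x\in K$ with $N(x)>r$, some $y\in K$ satisfies $N(y)<N(x)$ and $f(x,y)\in-C$.

Its sufficiency depends on the quasi-norm itself as well as on the topology.

**Theorem 5.** *Let $N$ be a continuous quasi-norm on $X$. Then SVEP has a solution for every admissible bifunction satisfying Condition C1 if and only if $N$ is a norm and $X$ is a reflexive Banach space.*

*Proof.* Let $N$ be a norm and $X$ a reflexive Banach space. We argue as in [3]. Choose $R>r$ such that $B=\{N\le R\}$ meets $K$. By Theorem 2, the problem restricted to $K\cap B$ has a solution $x$. There is $y\in K$ with $N(y)<R$ and $f(x,y)\in-C$: take $y=x$ if $N(x)<R$, and use Condition C1 otherwise. If $f(x,z)\notin C$ for some $z\in K$, then (A5) gives $f(x,u)\notin C$ for all $u\in\,]z,y[$. This segment meets $B$, a contradiction. So $x\in S_K$.

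If $X$ is not a reflexive Banach space, Theorems 2 and 3 give a regular $g$ satisfying (5) with $D=\{N\le1\}$. It satisfies Condition C1 with $r=1$ and has no solution.

Finally, suppose that $N$ is not a norm. Then $\{N<1\}$ is not convex. After a slight rescaling, there are $u,v$ and $d\in\,]u,v[$ with

$$N(u)<1,\qquad N(v)<1,\qquad N(d)>1.$$

Since $N$ is convex on each line through $0$, the vectors $d$ and $w=u-v$ are linearly independent. On $K=\operatorname{span}\{d,w\}$, define

$$g(td+sw,\ t'd+s'w)=2s(s'-s)-(t'-t).$$

This bifunction is regular. It has no solution, because $g(x,x+d)=-1$.

Let $x=td+sw\neq0$. If $t\le2s^2$, then $g(x,0)\le0$. If $t>2s^2$, then $|s|/t<(2t)^{-1/2}$. In this case there is $t_0$, independent of $s$, such that for $t\ge t_0$ the point $x/t$ lies in $[u,v]$ and satisfies $N(x/t)>1$. Then both $tu$ and $tv$ have smaller quasi-norm than $x$. The affine function $g(x,\cdot)$ vanishes at $x\in[tu,tv]$, so it is nonpositive at one of these two points. The remaining points, those with $2s^2<t<t_0$, form a bounded set. Hence Condition C1 holds. ∎

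**Remark 1.** The last construction applies to $\mathbb R^2$ with the $\ell^p$ quasi-norm, $0<p<1$. There $\operatorname{co}(K\cap W)$ is compact for every closed ball $W$. So the existence assertion of [1, Theorem 3] needs a further assumption on the base of neighborhoods.

## 5. Problems with Closed Feasible Sets

The set $K$ in Proposition 1 is the domain of a lower semicontinuous convex function, and it need not be closed. We now show that the failure persists for closed feasible sets in the usual spaces. In $\ell^p$ there is an explicit example, in which the point $y$ in (2) is always $0$.

**Example 1.** Let $K$ be the positive cone of $\ell^p$, $0<p<1$, and put

$$\varphi(x)=\|x\|_1+\max\{0,1-\|x\|_p\},\qquad g(x,y)=\varphi\Big(\frac{x+y}2\Big)-\varphi(x).$$

The quasi-norm $\|\cdot\|_p$ is concave on $K$. So $\varphi$ is continuous and convex, and $g(x,y)\le\frac12(\varphi(y)-\varphi(x))$. Thus $g$ is regular and continuous, and any solution would minimize $\varphi$.

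We have $g(x,0)=-\|x\|_1/2<0$ whenever $\|x\|_p\ge2$, so Condition C holds. However, $\varphi>0$ on $K$, while

$$\varphi\big(n^{-1/p}(e_1+\dots+e_n)\big)=n^{1-1/p}\to0.$$

Hence there is no solution.

**Theorem 6.** *In each of the following cases, there is a regular bifunction $g$ satisfying (5) on a nonempty closed convex set $K\subseteq X$.*

- (a) *$X$ is a quasi-Banach space with separating dual and is not a reflexive Banach space. Here $D$ is the unit ball, $K$ is a linear subspace, and $g(x,y)=\langle Gx,y-x\rangle$ for a continuous affine monotone operator $G:K\to K^*$.*
- (b) *$X$ is a metrizable locally solid vector lattice that is not locally convex. Here $K$ is the positive cone and $D$ is a suitable compact set.*
- (c) *$X=L^p[0,1]$ with $0<p<1$. Here $D$ is a suitable compact set, and every bounded closed subset of $K$ is compact.*

*Proof.* (a) By Theorems 2 and 3, Lemma 3 and (3), there are $z_n\in\operatorname{co}D$ with $\Lambda(z_n)=\emptyset$. Let $K$ be the closed span of the countably many points of $D$ used to represent the $z_n$. Then $K$ is separable and is not a reflexive Banach space.

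Give $K^*$ the norm $\sup_{y\in K\cap D}|h(y)|$. The canonical map $K\to K^{**}$ is continuous and injective. It is not onto, since otherwise the open mapping theorem would make $K$ a reflexive Banach space. Choose $\xi\in K^{**}\setminus K$ of norm at most $1$.

The open sets $\{x\in K:h(x)\ne\xi(h)\}$, with $h$ in the unit ball of $K^*$, cover $K$. Let $(h_n)$ give a countable subcover, and put

$$Gx=\sum_n2^{-n}\big(h_n(x)-\xi(h_n)\big)h_n.$$

This operator is continuous, affine and monotone. For each $x\in K$,

$$\langle Gx,x\rangle-\xi(Gx)=\sum_n2^{-n}\big(h_n(x)-\xi(h_n)\big)^2>0.$$

Therefore

$$\inf_{y\in K\cap D}\langle Gx,y\rangle=-\|Gx\|_{K^*}\le\xi(Gx)<\langle Gx,x\rangle,$$

which gives (5).

(b) As in (9), there is a null sequence $(y_j)$ with unbounded convex hull. The set $D=\{0\}\cup\{|y_j|:j\ge1\}$ is compact. Its convex hull is unbounded, because $|\sum\lambda_jy_j|\le\sum\lambda_j|y_j|$ for $\lambda_j\ge0$ and the topology is locally solid.

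Choose $u_k\in\operatorname{co}D$ such that $(2^{-k}u_k)_{k\ge1}$ is unbounded, and set

$$z_n=\sum_{1\le k<n}2^{-k}u_k\in\operatorname{co}D,\qquad M_n=z_n+X_+.$$

The sets $M_n$ are closed, convex and decreasing. Their intersection is empty, since order intervals are bounded. As $z_1=0$, Proposition 1 gives a regular bifunction satisfying (5) on a set containing $X_+$. Since $D\subseteq X_+$, its restriction to $X_+$ also satisfies (5).

(c) Let $e$ be the constant function $1$. We use Roberts' theorem that every nonzero $x\in L^p[0,1]$ is a *needle point* [10, Chapter 9]. This means that, for each $\varepsilon>0$, there is a finite set $F\subseteq\{\|y\|<\varepsilon\}$ whose convex hull comes within $\varepsilon$ of $x$ and lies within $\varepsilon$ of the segment $[0,x]$. After small translations, we obtain finite sets $F_n$ with

$$F_n\subseteq\{\|y\|\le2^{-n}\},\qquad ne\in\operatorname{co}F_n\subseteq[0,ne]+Q_n,$$

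where $Q_n$ is a compact balanced subset of $\{\|y\|\le2^{-n}\}$.

The sets $D=\{0\}\cup\bigcup_nF_n$ and $Q=\sum_nQ_n$ are compact. The set $K=\overline{\operatorname{co}}\,D$ satisfies

$$\mathbb R_+e\subseteq K\subseteq\mathbb R_+e+Q.$$

The second inclusion shows that bounded closed subsets of $K$ are compact. The first gives $K+e\subseteq K$, since $K$ is closed and convex.

Put $z_n=(n-1)e$ and $M_n=K+z_n$. These sets decrease, and their intersection is empty by the second inclusion. Proposition 1 gives a regular bifunction satisfying (5) on a set containing $K$. Since $D\subseteq K$, its restriction to $K$ also satisfies (5). ∎

**Corollary 2.** *Let $X$ be a quasi-Banach lattice or a quasi-Banach space with separating dual. Then Condition C gives a solution for every admissible bifunction on every nonempty closed convex subset of $X$ if and only if $X$ is a reflexive Banach space.*

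*Proof.* Combine Theorem 3 with Theorem 6(a) and (b), noting that a locally convex Hausdorff space has a separating dual. ∎

**Remark 2.** Theorem 6(c) shows that the compactness assumptions made in [1, Theorem 2] on the sets $\operatorname{co}(K\cap W)$ cannot be replaced by compactness of the sets $K\cap\overline W$. We have not proved Corollary 2 for arbitrary quasi-Banach spaces. In that generality, the necessity part of Theorem 3 uses feasible sets that may fail to be closed, although all the level sets $L(x)$ are closed.
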